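# The batch greedy algorithm for holomorphic families: Convergence rates and sharp iteration counts on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel batch greedy algorithm of Reich, Urban and Vorloeper computes the snapshots for the $b$ largest values of an error estimator and keeps those that pass a bulk criterion with parameter $\lambda$. Its known convergence theory does not guarantee that any iteration is saved, and does not cover $\lambda=0$.

We determine the worst-case saving for solution maps that are bounded and holomorphic in $P$ parameters. Let $\varepsilon$ be the tolerance on an $h$-separated training set, and put $k=\log(1/\varepsilon)$, $\Lambda=\log(1/\lambda)$, $H=\log(1/h)$. In exact arithmetic, the algorithm needs $O(k^P/S)$ iterations, where
$$S=\max\bigl\{1,\ \min\{1,\Lambda/k\}\cdot\min\{b,\,k,\,\Lambda/H\}\bigr\}.$$
For small $\varepsilon$ and uniform grids with $h\le(bk)^{-P-2}$, this order is attained for all $b$ and $\lambda$, even with an exact estimator. On the same grids, keeping rejected snapshots for later tests removes exactly the factor $\min\{1,\Lambda/k\}$. We also bound the training error after $n$ accepted snapshots by $C^b\exp(-cn^{1/P})$, uniformly in $\lambda\in[0,1]$ and in the training set.

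## 1. Introduction

The weak greedy algorithm builds a reduced basis from one high-fidelity solve per iteration. It inherits algebraic and exponential decay rates from the Kolmogorov widths of the solution set [1, 2, 4]. To run several solves at once, Reich, Urban and Vorloeper [11] take the $b$ parameters with the largest error estimates, compute their snapshots in parallel, and accept a snapshot if its updated estimate is at least $\lambda$ times the current maximum. They prove that the classical rates, measured in the basis size, survive for $\lambda>0$, with constants that diverge as $\lambda\to0$. For $\lambda=0$, a batch may be linearly dependent [11, Example 3.8].

The purpose of a batch is to save iterations, but the analysis in [11] guarantees only one useful snapshot per iteration. On a fine training grid there is a reason to expect no more, since the $b$ largest estimates may all belong to neighbours of one maximizer. We ask how much such a cluster is worth, and how much of its worth the bulk criterion discards.

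We answer this for bounded holomorphic solution maps of $P$ parameters, a class that contains the affine coercive problems. With the notation of the abstract, the number of iterations is $O(k^P/S)$ on every $h$-separated training set (Theorem 3.6). On sufficiently fine uniform grids and for small $\varepsilon$, no better bound holds (Theorem 4.1). The classical algorithm has $S=1$, so $S$ is the order of the ratio of the two worst-case iteration counts. Clustered batches therefore give a linear speed-up up to $b\approx\log(1/\varepsilon)$, provided that $\lambda$ is at most a fixed power of $\min\{\varepsilon,h^b\}$. A fixed $\lambda>0$ gives no gain in order on these grids. Part of this loss comes from forgetting rejected snapshots and can be avoided without further solves (Theorem 3.7).

Jiang, Chen and Narayan [8] select several parameters per sweep of the training set on empirical grounds. Blocks of random pivots with a filtering step are studied in [5, 6]; the bounds in [6] concern the trace error of a matrix approximation. Convergence for prescribed snapshot sets in one parameter is proved in [7], and for uniformly random samples of holomorphic families in [13]. These results do not treat batches formed by the $b$ largest estimates.

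Our upper bounds adapt the determinant argument of DeVore, Petrova and Wojtaszczyk [4]. It is classical that coalescing points behave like derivatives [3] and that derivatives can serve as reduced basis functions [10]. The additional step here is to multiply the coordinate functions of the solution map by polynomials that separate the points of a batch. Each point then contributes a large diagonal entry to a nearly triangular matrix, even if the snapshots themselves are linearly dependent.

Section 2 states the algorithms, Section 3 proves the upper bounds, and Section 4 constructs matching examples.

## 2. Greedy algorithms

### 2.1. Holomorphic families

Let $X$ be a real Hilbert space, $P\in\mathbb N$ and $\rho>1$. Let $E_\rho$ be the open Bernstein ellipse with parameter $\rho$ for the interval $[0,1]$. Put $\Omega_\rho=E_\rho^P$, and write $\|\cdot\|_\rho$ for the supremum norm on $\Omega_\rho$.

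The class $\mathcal H_\rho$ consists of the maps $u:[0,1]^P\to X$ that extend holomorphically to $\Omega_\rho$, with values in the complexification of $X$ and $\|u\|_\rho\le1$. By a Neumann series argument, the solution map of a uniformly coercive problem $(A_0+\sum_p\mu_pA_p)u(\mu)=f$ belongs to some $\mathcal H_\rho$ after scaling. This includes the thermal block used in [11]; see [9] for the widths of such problems.

Let $\mathcal Q_K$ be the space of real polynomials of degree less than $K$ in each variable, so that $\dim\mathcal Q_K=K^P$. All scalar holomorphic functions below are real on $[0,1]^P$. If $\|f\|_\rho\le1$, the Chebyshev coefficient of $f$ with multi-index $\alpha$ has modulus at most $2^P\rho^{-|\alpha|}$, by [12, Theorem 8.1] in each variable. The corresponding polynomial is bounded by $\rho^{|\alpha|/2}$ on $\Omega_{\sqrt\rho}$. Hence the truncated series $\Pi_Kf\in\mathcal Q_K$ satisfies
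$$\|f-\Pi_Kf\|_{\sqrt\rho}\le C\rho^{-K/2}.\tag{2.1}$$

### 2.2. The batch greedy algorithm with bulk criterion

The training set $\Xi\subset[0,1]^P$ is finite and $h$-separated: distinct points have distance at least $h$ in the maximum norm, where $0<h\le1/2$. An error surrogate $r$ is available such that, for a fixed $\gamma\in(0,1]$,
$$\gamma\,r(\mu,V)\le\operatorname{dist}(u(\mu),V)\le r(\mu,V)\tag{2.2}$$
for all $\mu\in\Xi$ and all reduced spaces $V$. The following is [11, Algorithm 3], written in terms of parameters.

> **Algorithm 1** (batch size $b\in\mathbb N$, bulk parameter $\lambda\in[0,1]$). Set $V^0=\{0\}$. For $\ell=0,1,2,\dots$:
>
> 1. Let $B_\ell$ consist of the $\min\{b,|\Xi|\}$ parameters with the largest values of $r(\cdot,V^\ell)$. Compute their snapshots in parallel.
> 2. Set $V=V^\ell$ and take $B_\ell$ as the list of candidates.
> 3. While the list is not empty, choose a candidate $\nu$ that maximizes $r(\nu,V)$. If $r(\nu,V)\ge\lambda\max_{\mu\in\Xi}r(\mu,V)$, *accept* $\nu$: enlarge $V$ by $u(\nu)$ and delete $\nu$ from the list. Otherwise leave the loop.
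> 4. Set $V^{\ell+1}=V$.

Ties are resolved arbitrarily, and arithmetic is exact. Let $n(\ell)$ be the number of snapshots accepted in the first $\ell$ iterations, and put
$$\sigma_\ell=\max_{\mu\in\Xi}\operatorname{dist}(u(\mu),V^\ell),\qquad L=L(\varepsilon)=\min\{\ell:\sigma_\ell\le\varepsilon\}.$$
Thus the index of $\sigma_\ell$ counts iterations. The sequence $(\sigma_\ell)$ is nonincreasing and $\sigma_0\le1$.

For $0<\varepsilon\le e^{-1}$ we write $k=\log(1/\varepsilon)$, $H=\log(1/h)$ and $\Lambda=\log(1/\lambda)\in[0,\infty]$, and define
$$b_*=\min\{b,\,k,\,\Lambda/H\},\qquad S=\max\bigl\{1,\ b_*\min\{1,\Lambda/k\}\bigr\}.\tag{2.3}$$
Constants, including those hidden in $\lesssim$, depend only on $P$, $\rho$ and $\gamma$.

### 2.3. A variant with recycling

Algorithm 1 forgets the snapshots that it rejects. One can store them instead.

> **Algorithm 2.** Proceed as in Algorithm 1, but in step 2 add to the list all candidates left over from the previous iteration. In step 3, resolve ties in favour of $B_\ell$.

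The upper bounds use only the following properties of the two algorithms.

**Lemma 2.1.** *For either algorithm, suppose that $\sigma_{\ell+1}>0$. Then:*

1. *$|B_\ell|=b$, and at least one element of $B_\ell$ is accepted in iteration $\ell$.*
2. *$\operatorname{dist}(u(\nu),V^\ell)\ge\gamma^2\sigma_{\ell+1}$ for all $\nu\in B_\ell$.*
3. *$\operatorname{dist}(u(\nu),V^{\ell+1})\le\lambda\gamma^{-1}\sigma_{\ell+1}$ for all $\nu\in B_\ell$. For Algorithm 2, this holds for all $\nu\in B_0\cup\dots\cup B_\ell$.*

*Proof.* Let $\mu^*$ maximize $r(\cdot,V^{\ell+1})$, with value $R$. By (2.2), $0<\sigma_{\ell+1}\le R\le\sigma_{\ell+1}/\gamma$. At the end of the iteration, accepted parameters have surrogate zero and the remaining candidates have surrogate less than $\lambda R$. This proves (3). It also shows that $\mu^*\notin B_\ell$, so $|B_\ell|=b$. The first candidate tested lies in $B_\ell$ and is a global maximizer, so it is accepted. Finally, for $\nu\in B_\ell$,
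$$\operatorname{dist}(u(\nu),V^\ell)\ge\gamma r(\nu,V^\ell)\ge\gamma r(\mu^*,V^\ell)\ge\gamma\operatorname{dist}(u(\mu^*),V^{\ell+1})\ge\gamma^2R.\qquad\square$$

## 3. Error analysis

Throughout this section, $u\in\mathcal H_\rho$ and (2.2) holds.

### 3.1. A matrix representation

We first construct substitutes for Newton polynomials and divided differences on an arbitrary set of points. The bound in (2) below does not depend on how close the points are.

**Lemma 3.1.** *Let $\nu_1,\dots,\nu_s\in\Xi$ be distinct and $s\le m$. There are polynomials $q_i\in\mathcal Q_m$ with $\|q_i\|_\rho\le1$ and functionals $\varphi_i(f)=\sum_{j\le i}c_{ij}f(\nu_j)$, $1\le i\le s$, such that:*

1. *For every function $g$, $\varphi_i(gq_i)=g(\nu_i)$, and $\varphi_i(gq_j)=0$ if $i<j$.*
2. *$|\varphi_i(f)|\le C^m\|f\|_{\sqrt\rho}$ for every bounded holomorphic $f$ on $\Omega_{\sqrt\rho}$.*
3. *$\sum_j|c_{ij}|\le(C/h)^m$.*

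*Proof.* Let $\Delta=\operatorname{diam}E_\rho\ge1$. For $j\ne j'$, choose a coordinate $p=p(j,j')$ in which $\nu_j$ and $\nu_{j'}$ differ by at least $h$. The polynomials
$$l_j(z)=\prod_{j'\ne j}\frac{z_p-\nu_{j',p}}{\nu_{j,p}-\nu_{j',p}}\in\mathcal Q_m$$
satisfy $l_j(\nu_i)=\delta_{ij}$ and $\|l_j\|_\rho\le(\Delta/h)^{m}$.

Equip $\mathcal Q_m$ with $\|\cdot\|_\rho$, and let $Y_i$ be the subspace of polynomials that vanish at $\nu_1,\dots,\nu_{i-1}$. Let $q_i$ maximize $q(\nu_i)$ over the unit ball of $Y_i$. The maximum is positive because $l_i\in Y_i$.

The functional $q\mapsto q(\nu_i)/q_i(\nu_i)$ has norm one on $Y_i$. By the Hahn–Banach theorem it has an extension $\varphi_i$ of norm one to $\mathcal Q_m$. The difference $\varphi_i(q)-q(\nu_i)/q_i(\nu_i)$ vanishes on $Y_i$, so it is a linear combination of $q(\nu_1),\dots,q(\nu_{i-1})$. Thus $\varphi_i$ has the stated form with $c_{ii}=1/q_i(\nu_i)$, and (1) follows. Since $c_{ij}=\varphi_i(l_j)$, we also obtain (3).

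For (2), embed the points in a tensor grid in $[0,1]^P$ with $m$ distinct nodes in each direction. Let $If\in\mathcal Q_m$ interpolate $f$ on this grid, and write it in Newton form. By the Hermite–Genocchi formula, the divided difference of multi-order $\alpha$ is an average of values of $\partial^\alpha f/\alpha!$ in $[0,1]^P$. By Cauchy's estimate, its modulus is at most $\tau^{-|\alpha|}\|f\|_{\sqrt\rho}$, where $\tau=\operatorname{dist}([0,1],\partial E_{\sqrt\rho})$. The corresponding Newton polynomial is bounded by $\Delta^{|\alpha|}$ on $\Omega_\rho$. Therefore
$$|\varphi_i(f)|=|\varphi_i(If)|\le\|If\|_\rho\le(1+\Delta/\tau)^{Pm}\|f\|_{\sqrt\rho}.\qquad\square$$

An *$m$-selection* is a finite sequence of distinct pairs $(\ell_i,\nu_i)$ with $\nu_i\in B_{\ell_i}$ and $\sigma_{\ell_i+1}>0$, in which the $\ell_i$ are nondecreasing and no iteration occurs more than $m$ times.

**Lemma 3.2.** *There is a constant $C_0\ge1$ such that, with $\Gamma=(C_0/h)^m$, every $m$-selection has a square matrix $M$, indexed by its pairs, with the following properties.*

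**(P1)** *$M_{ii}\ge\gamma^2\sigma_{\ell_i+1}$, and $M_{ij}=0$ if $i<j$ and $\ell_i=\ell_j$.*

**(P2)** *$|M_{ij}|\le C_0^m$, and $|M_{ij}|\le\Gamma\max\{\operatorname{dist}(u(\nu_{i'}),V^{\ell_j}):\ell_{i'}=\ell_i\}$.*

**(P3)** *For every $K\in\mathbb N$, $M$ differs entrywise by at most $C_0^m\rho^{-K/2}$ from a matrix of rank at most $K^P$.*

*Proof.* Apply Lemma 3.1 separately to the points selected in each iteration. This assigns a polynomial $q_i$ and a functional $\varphi_i$ to every pair. Let $w_j$ be the normalized component of $u(\nu_j)$ orthogonal to $V^{\ell_j}$, which is nonzero by Lemma 2.1(2). The function $g_j=\langle u(\cdot),w_j\rangle$ is holomorphic with $\|g_j\|_\rho\le1$. On $\Xi$ it satisfies
$$|g_j(\mu)|\le\operatorname{dist}(u(\mu),V^{\ell_j}),\qquad g_j(\nu_j)=\operatorname{dist}(u(\nu_j),V^{\ell_j}).$$
Define
$$M_{ij}=\varphi_i(g_jq_j).$$
Then (P1) follows from Lemmas 3.1(1) and 2.1(2), and (P2) follows from Lemma 3.1(2) and (3). The matrix with entries $\varphi_i(\Pi_K(g_jq_j))$ has rank at most $\dim\mathcal Q_K$, so (2.1) and Lemma 3.1(2) give (P3). $\square$

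We combine this with a crude form of the determinant estimate in [4, Lemma 2.1].

**Lemma 3.3.** *Let $M\in\mathbb R^{2D\times2D}$ satisfy $M_{ii}\ge\alpha\ge0$, $|M_{ij}|\le\beta$ for all $i,j$, and $|M_{ij}|\le\zeta$ for $i<j$. If $M$ differs entrywise by at most $\eta$ from a matrix of rank at most $D$, then*
$$\alpha^2\le4D^2\beta(\eta+\zeta).$$

*Proof.* Let $M'$ be the lower triangular part of $M$, with singular values $s_1\ge s_2\ge\dots$. Then $s_1\le2D\beta$ and $s_{D+1}\le2D(\eta+\zeta)$. The claim follows from $\alpha^{2D}\le\det M'\le(s_1s_{D+1})^D$. $\square$

### 3.2. Convergence rate, including $\lambda=0$

For $\lambda>0$, the results of [11] give an error bound of the form $C\lambda^{-1}\exp(-cn^{1/P})$ on $\mathcal H_\rho$. The next bound does not involve $\lambda$ or $h$.

**Theorem 3.4.** *Let $u\in\mathcal H_\rho$. For every finite training set, every $b$ and every $\lambda\in[0,1]$, Algorithm 1 satisfies*
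$$\sigma_\ell\le C^b\exp\bigl(-c\,n(\ell)^{1/P}\bigr).$$
*In particular, $n(L)\lesssim(k+b)^P$.*

*Proof.* We may assume $\sigma_\ell>0$ and $n(\ell)\ge2$. Put $K=\lfloor(n(\ell)/2)^{1/P}\rfloor$, and form a $b$-selection from the first $2K^P$ accepted parameters. A snapshot accepted in one iteration lies in all later spaces. Hence $M$ is lower triangular by (P1) and (P2). Lemma 3.3 with $\zeta=0$ gives
$$\gamma^4\sigma_\ell^2\le4K^{2P}C_0^{2b}\rho^{-K/2},$$
which implies the first claim. The second follows from $\sigma_{L-1}>\varepsilon$ and $n(L)\le n(L-1)+b$ when $L\ge1$. $\square$

**Remark 3.5.** The theorem does not assert that a batch is linearly independent. The count $n(\ell)$ includes dependent snapshots, and for $\lambda=0$ it equals $b\ell$ as long as $\sigma_\ell>0$. $\diamond$

### 3.3. Number of iterations

Rejected parameters can be used in a selection as well. The matrix is then only nearly triangular, with a defect governed by $\lambda\Gamma$.

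**Theorem 3.6.** *Let $u\in\mathcal H_\rho$, let $\Xi$ be $h$-separated, and let $\varepsilon\le e^{-1}$. For every $b$ and every $\lambda\in[0,1]$, Algorithm 1 satisfies*
$$L(\varepsilon)\le C\,k^P/S.$$

*Proof.* *Step 1: $L\lesssim k^P$.* Suppose that $\sigma_{2K^P}>\varepsilon$. Select one accepted element of each of the first $2K^P$ batches. The matrix of this $1$-selection is lower triangular, so
$$\gamma^4\varepsilon^2\le4K^{2P}C_0^2\rho^{-K/2}.$$
This is false for $K=\lceil Ck\rceil$ with $C$ large. It remains to treat $S>S_0$, where the constant $S_0\ge1$ will be fixed last. Then also $b_*>S_0$.

*Step 2: an estimate for blocks of iterations.* Fix $\theta\in(0,1]$ such that $\theta\log(C_0/h)\le H/8$ for all $h\le1/2$. Require $S_0\ge2/\theta$ and put $m=\lfloor\theta b_*\rfloor$. Then
$$\tfrac12\theta b_*\le m\le\min\{b,k\},\qquad\Gamma\le e^{\Lambda/8},\qquad\lambda\Gamma\le e^{-7\Lambda/8}.\tag{3.1}$$
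For an integer $K\ge k$, let $J=\lceil2K^P/m\rceil$. If $\sigma_{\ell+J}>0$, we can form an $m$-selection of $2K^P$ pairs from the iterations $\ell,\dots,\ell+J-1$. By (P2), all entries of its matrix are bounded by $\min\{C_0^k,\Gamma\sigma_\ell\}$. By (P1), (P2) and Lemma 2.1(3), those above the diagonal are bounded by $\gamma^{-1}\lambda\Gamma\sigma_\ell$. Lemma 3.3 yields
$$\gamma^4\sigma_{\ell+J}^2\le4K^{2P}\min\{C_0^k,\Gamma\sigma_\ell\}\bigl(C_0^k\rho^{-K/2}+\gamma^{-1}\lambda\Gamma\sigma_\ell\bigr).\tag{3.2}$$
This also holds if $\sigma_{\ell+J}=0$. In both cases below, $K\lesssim k$ and hence $J\lesssim k^P/b_*$.

*Step 3: $\Lambda\ge Ak$, for a large constant $A$.* Take $\ell=0$ and $K=\lceil C_1k\rceil$. The right side of (3.2) is at most
$$4K^{2P}C_0^k\bigl(C_0^k\rho^{-K/2}+\gamma^{-1}e^{-7Ak/8}\bigr).$$
Choose first $C_1$ and then $A$ so large that this is at most $\gamma^4e^{-2k}$ for all $k\ge1$. Then $L\le J\lesssim k^P/b_*\le k^P/S$. This case includes $\lambda=0$.

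*Step 4: $\Lambda<Ak$.* Take $K=\lceil C_2k\rceil$ with $C_2$ so large that
$$C_0^k\rho^{-K/2}\le e^{-(A+1)k}\le\lambda\varepsilon.\tag{3.3}$$
Whenever $\sigma_\ell>\varepsilon$, the estimates (3.1)–(3.3) give
$$\sigma_{\ell+J}\le\sqrt8\,\gamma^{-5/2}K^P\,\Gamma\sqrt\lambda\;\sigma_\ell\le C_3k^Pe^{-3\Lambda/8}\sigma_\ell.$$
Since $S_0<S\le\Lambda^2/(kH)$, we have $\Lambda\ge(S_0k\log2)^{1/2}$. For $S_0$ large, this implies $C_3k^P\le e^{\Lambda/8}$ for all $k\ge1$. Until the tolerance is reached, each block of $J$ iterations therefore reduces the error by at least the factor $e^{-\Lambda/4}$. Thus
$$L\le J\,\lceil4k/\Lambda\rceil\lesssim\frac{k^P}{b_*}\max\{1,k/\Lambda\}=\frac{k^P}{S}.\qquad\square$$

### 3.4. Recycling version

With recycling, the error at a rejected parameter stays small relative to the current error in all later iterations. The product in the last display then becomes a sum.

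**Theorem 3.7.** *Under the assumptions of Theorem 3.6, and if $h\le1/k$, Algorithm 2 satisfies*
$$L(\varepsilon)\le C\,k^P/\max\{1,b_*\}.$$

*Proof.* Step 1 above applies unchanged, so we may assume $b_*>S_0$. Steps 2 and 3 then give the claim for $\Lambda\ge Ak$. For $\Lambda<Ak$, take $K$ and $J$ as in Step 4.

Call an iteration $\ell<L$ *slow* if $\sigma_{\ell+1}\ge e^{-\Lambda/4}\sigma_\ell$. At most $\lceil4k/\Lambda\rceil$ of the first $L$ iterations are not slow. Suppose that there are $J$ slow ones. Form an $m$-selection of $2K^P$ pairs from them, and divide column $j$ of its matrix by $\sigma_{\ell_j}>\varepsilon$. By Lemma 3.2, (3.3) and the second assertion of Lemma 2.1(3), we may apply Lemma 3.3 with
$$\alpha=\gamma^2e^{-\Lambda/4},\qquad\beta=\Gamma,\qquad\zeta=\gamma^{-1}\lambda\Gamma,\qquad\eta=\lambda.$$
This gives $e^{\Lambda/8}\le C_3k^P$. But $\Lambda\ge S_0H\ge S_0\log\max\{2,k\}$, a contradiction for $S_0$ large. Hence $L\le J+\lceil4k/\Lambda\rceil\lesssim k^P/b_*$, where we used $\Lambda\ge b_*\log2$ and $k\ge b_*$. $\square$

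## 4. Worst-case examples

Both iteration bounds are sharp on fine grids.

**Theorem 4.1.** *Let $X$ be infinite-dimensional. There are $k_0,c>0$, depending only on $P$ and $\rho$, with the following property. Let $k\ge k_0$, $b\in\mathbb N$, $\lambda\in[0,1]$, and*
$$\Xi=(h\mathbb Z)^P\cap[0,1]^P,\qquad h\le(bk)^{-P-2}.$$
*Use the exact surrogate $r(\mu,V)=\operatorname{dist}(u(\mu),V)$. Then there is $u\in\mathcal H_\rho$ for which every run of Algorithm 1 satisfies*
$$L(\varepsilon)\ge c\,k^P/S.$$
*There is also $u\in\mathcal H_\rho$ for which every run of Algorithm 2 satisfies $L(\varepsilon)\ge c\,k^P/\max\{1,b_*\}$. These maps depend on $\varepsilon$, $b$, $\lambda$ and $h$.*

The map $u$ will be a sum of peaks in orthogonal directions. Each peak is flat along the first coordinate, so that it attracts a whole batch, and the remaining peaks nearly vanish on that batch.

We work with positive integers $T\le m\le K\le k$ such that $m$ divides $K$. They are fixed in §4.2. The assumption on $h$ gives
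$$(Kb)^2h\le1/k,\qquad K^P(Kbh)^4\le1/k.\tag{4.1}$$
All smallness conditions on $h$ below follow from (4.1) when $k_0$ is large.

### 4.1. A peak function

Choose an integer multiple $\delta$ of $h$ in $[1/(8K),1/(4K)]$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\omega(t)=3t^2-2t^3$, define the entire functions
$$\chi(x)=\prod_{s=1}^m\frac{\operatorname{sinc}\frac{x-sh}{m\delta}\;\operatorname{sinc}\frac{x+sh}{m\delta}}{\operatorname{sinc}^2\frac{sh}{m\delta}},\qquad\psi(x)=e^{-Kx^2}\chi(x)^2\operatorname{sinc}^2\frac x\delta,\qquad\Psi=\omega\circ\psi.$$

**Lemma 4.2.** *The following hold for real $x$, with absolute constants $c_4,C_4>0$.*

1. *$|\chi|\le1$, $0\le\Psi\le2\psi$, and $\sum_{i\in\mathbb Z}\Psi(x-i\delta)\le1$.*
2. *$c_4\min\{1,(Kx)^4\}\le1-\Psi(x)\le C_4(Kx)^4$.*
3. *Let $x=im\delta+jh$ with integers $i\ne0$ and $j$. If $|j|\le m$, then $\psi(x)=0$. If $m<|j|\le\delta/(4h)$, then $|\chi(x)|\le(64K|j|h)^{2m}$.*

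*Proof.* The Fourier representation of $\operatorname{sinc}$ gives
$$\operatorname{sinc}(x-y)\operatorname{sinc}(x+y)=\iint_{[-1/2,1/2]^2}\cos\bigl(2\pi x(\xi+\xi')\bigr)\cos\bigl(2\pi y(\xi-\xi')\bigr)\,d\xi\,d\xi'.$$
The second cosine is nonnegative for $|y|\le1/4$. Since $h/\delta\le1/4$, each factor of $\chi$ is therefore an average of functions $\cos(tx)$ with $|t|\le2\pi/(m\delta)$. It lies in $[-1,1]$ and differs from $1$ by at most $2\pi^2x^2/(m\delta)^2$. Using $|1-\prod t_i|\le\sum|1-t_i|$ for $t_i\in[-1,1]$, we obtain, with absolute constants,
$$c\min\{1,(Kx)^2\}\le1-\operatorname{sinc}^2(x/\delta)\le1-\psi(x)\le C(Kx)^2.\tag{4.2}$$
On $[0,1]$, the function $1-\omega(t)=\omega(1-t)$ lies between $(1-t)^2$ and $3(1-t)^2$. This proves (2).

For (1), note that $0\le\omega(t)\le2t$ on $[0,1]$. The numbers $t_i=\psi(x-i\delta)$ have sum at most one, since $\sum_i\operatorname{sinc}^2(y-i)=1$. If all are at most $1/2$, use $\omega(t_i)\le t_i$. If one of them, say $t_0$, exceeds $1/2$, then the monotonicity of $\omega(t)/t$ on $(0,1/2]$ gives $\sum_{i\ne0}\omega(t_i)\le\omega(1-t_0)=1-\omega(t_0)$.

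In (3), $\operatorname{sinc}(x/\delta)$ vanishes if $j=0$, and a factor of $\chi$ vanishes if $1\le|j|\le m$. In the remaining case, each argument in the numerator of $\chi$ has the form $i+y$ with $|y|\le2|j|h/\delta\le1/2$. There $|\operatorname{sinc}(i+y)|\le2|y|\le32K|j|h$, while each denominator is at least $1/2$. $\square$

### 4.2. Model problem

For $0\le t<T$, let *layer $t$* consist of the nodes $\delta(i_1,\dots,i_P)$ with
$$i_2,\dots,i_P\in\{1,\dots,K\},\qquad i_1\equiv t+1\pmod m,\qquad i_1\in\begin{cases}\{1,\dots,K\},&t\text{ even},\\ \{2K+1,\dots,3K\},&t\text{ odd}.\end{cases}$$
The layers are disjoint subsets of $\Xi\cap[0,3/4]^P$. Nodes in consecutive layers differ by at least $1/8$ in their first coordinate. Altogether there are
$$N=K^P\,T/m$$
nodes. Enumerate them layer by layer as $x_0,\dots,x_{N-1}$, and let $t(j)$ be the layer of $x_j$. Put
$$\Phi_j(\mu)=\Psi(\mu_1-x_{j,1})\prod_{p=2}^P\operatorname{sinc}^2\frac{\mu_p-x_{j,p}}\delta.$$
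On $[0,1]^P$ we have $\Phi_j\ge0$, $\sum_j\Phi_j\le1$ and $\Phi_j(x_i)=\delta_{ij}$. The bound $|\operatorname{sinc}z|\le e^{\pi|\operatorname{Im}z|}$, together with $m\le K$ and $N\le K^P$, gives $\sum_j\|\Phi_j\|_\rho\le e^{C_5K}$, where $C_5>0$ depends only on $P$ and $\rho$. For orthonormal $y_0,\dots,y_{N-1}\in X$, the map
$$u(\mu)=\sum_{j=0}^{N-1}a_j\Phi_j(\mu)\,y_j,\qquad a_j=e^{-C_5K}\Bigl(1-\frac1{2N}\Bigr)^j\Bigl(\frac\lambda4\Bigr)^{t(j)},$$
therefore belongs to $\mathcal H_\rho$. Here $0^0=1$.

We now fix the integers. With the absolute constant $A_0=\lceil(2C_4/c_4)^{1/4}\rceil$ and $K_0=\lfloor k/(C_5+2)\rfloor$, let
$$m=\min\{K_0,\ A_0b,\ \lceil\Lambda/H\rceil+1\},\qquad K=m\lfloor K_0/m\rfloor.$$
Then $K_0/2\le K\le K_0$ and $m\lesssim\max\{1,b_*\}$. For Algorithm 2, take $T=1$. For Algorithm 1, take
$$T=\min\Bigl\{m,\ \max\Bigl\{1,\Bigl\lfloor\frac K{100(\Lambda+3)}\Bigr\rfloor\Bigr\}\Bigr\}.$$
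In both cases,
$$T=1\qquad\text{or}\qquad T(\Lambda+3)\le K/100.\tag{4.3}$$
In particular, $T=1$ if $\lambda=0$. It follows that
$$a_j\ge\tfrac12e^{-(C_5+1)K}>\varepsilon\qquad\text{for all }j.\tag{4.4}$$

### 4.3. Proof of Theorem 4.1

We show by induction that
$$V^j=\operatorname{span}\{y_0,\dots,y_{j-1}\},\qquad0\le j\le N-1.\tag{4.5}$$
The distance of $u(\mu)$ from the space on the right is $F_j(\mu)=\bigl(\sum_{i\ge j}a_i^2\Phi_i(\mu)^2\bigr)^{1/2}$. Write $d=d(\mu)=1-\Phi_j(\mu)$. Since $\sum_{i>j}\Phi_i\le d$ and $a_i\le(1-\frac1{2N})a_j$ for $i>j$,
$$1-d\le\frac{F_j(\mu)}{a_j}\le\min\Bigl\{1-\frac d{2N},\ \sqrt{(1-d)^2+d^2}\Bigr\}.\tag{4.6}$$
Thus $x_j$ is the unique maximizer of $F_j$, with value $a_j$. Assume (4.5) for some $j<N-1$.

*Step 1: location of the batch.* At the $b$ grid points $x_j+(sh,0,\dots,0)$, $0\le s<b$, Lemma 4.2(2) gives
$$d\le d_0:=C_4(Kbh)^4<\frac1{4N}.$$
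Hence every $\nu\in B_j$ satisfies $F_j(\nu)\ge(1-d_0)a_j$. The first upper bound in (4.6) forces $d(\nu)\le1/2$. The second is then at most $1-d(\nu)/2$, so $d(\nu)\le2d_0$.

If $\nu_p\ne x_{j,p}$ for some $p\ge2$, then (4.2) gives $d(\nu)\ge c(Kh)^2$. This exceeds $2d_0$ because $Kb^2h$ is small. So $\nu$ differs from $x_j$ only in the first coordinate, and Lemma 4.2(2) yields
$$\nu=x_j+(sh,0,\dots,0),\qquad s\in\mathbb Z,\quad|s|\le A_0b.\tag{4.7}$$

*Step 2: the remaining peaks on the batch.* Fix $\nu\in B_j$ and let $i>j$. By (4.7), $\Phi_i(\nu)=0$ unless $x_i$ and $x_j$ agree in the coordinates $2,\dots,P$. Assume that they do, and put $x=\nu_1-x_{i,1}$. We claim that
$$\psi(x)\le\frac\lambda{20}\operatorname{sinc}^2\frac x\delta\qquad\text{if }t(i)\le t(j)+1.\tag{4.8}$$

Suppose first that $t(i)=t(j)$. Then $x-sh$ is a nonzero multiple of $m\delta$. We distinguish the three possible values of $m$.

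- If $m=K_0$, then $K=m$. Each layer has only one value of $i_1$, so no such node $x_i$ exists.
- If $m=A_0b$, then $\psi(x)=0$ by Lemma 4.2(3).
- If $m=\lceil\Lambda/H\rceil+1$, the same lemma gives either $\psi(x)=0$ or
$$|\chi(x)|\le(64A_0Kbh)^{2m}\le h^m\le\lambda h\le\lambda/20.$$

Now suppose that $t(i)=t(j)+1$. Then $T\ge2$ and $|x|\ge1/9$. By (4.3), $e^{-Kx^2}\le e^{-K/81}\le e^{-\Lambda-3}\le\lambda/20$. This proves (4.8).

Using $\Psi\le2\psi$ and summing the squares of $\operatorname{sinc}$, we obtain
$$\sum_{i>j,\ t(i)\le t(j)+1}\Phi_i(\nu)\le\frac\lambda{10}.\tag{4.9}$$
If $t(i)\ge t(j)+2$, then $a_i\le\lambda a_{j+1}/4$. Therefore
$$F_{j+1}(\nu)\le\sum_{i>j}a_i\Phi_i(\nu)\le\tfrac12\lambda a_{j+1}=\tfrac12\lambda\max_\Xi F_{j+1}.\tag{4.10}$$

*Step 3: the bulk criterion.* The first accepted snapshot is $u(x_j)=a_jy_j$. If $\lambda>0$, all other elements of $B_j$ then fail the criterion by (4.10). If $\lambda=0$, their snapshots already lie in the enlarged space.

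For Algorithm 2 there is only one layer, so (4.9) gives $F_{j'}(\nu)\le\lambda a_{j'}/10$ for all $j<j'<N$. Stored candidates therefore do not enlarge the space in later iterations either. This proves (4.5) for both algorithms.

*Step 4: counting.* By (4.4) and (4.5), $\sigma_j=a_j>\varepsilon$ for $j<N$. Hence $L\ge N\gtrsim k^PT/m$. For Algorithm 2, this is the assertion. For Algorithm 1, the choice of $T$ gives
$$\frac mT\lesssim\max\Bigl\{1,\ m\min\Bigl\{1,\frac{\Lambda+3}k\Bigr\}\Bigr\}.$$
If $\Lambda\le H$, then $m\le2$. If $\Lambda>H$, then $b_*\ge1$ and so $m\lesssim b_*$; moreover $\Lambda+3\le2\Lambda$, because $H\ge3$. In both cases $m/T\lesssim S$. $\square$

**Remark 4.3.**

(a) The examples are solution maps of Poisson problems with a holomorphic source. Take $X=H_0^1$ with the energy norm, and define the source by applying the negative Laplacian to $u(\mu)$. The usual residual estimator is then exact.

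(b) For $P\ge2$, the prefactor in Theorem 3.4 must grow exponentially in $b$, for any fixed $c>0$ in the exponent. Take $\lambda=0$ and $k=\vartheta b$, with $\vartheta\in(0,1]$ fixed and $b$ large. Then $S=k$, and Theorem 4.1 gives $\sigma_{L-1}>e^{-\vartheta b}$ with $n(L-1)=b(L-1)\gtrsim\vartheta^{P-1}b^P$. The prefactor is therefore at least $\exp\bigl((c'\vartheta^{1-1/P}-\vartheta)b\bigr)$ with $c'>0$ independent of $\vartheta$. The coefficient of $b$ is positive for small $\vartheta$. $\diamond$

### 4.4. Discussion

Under the assumptions of Theorem 4.1, the worst-case number of iterations of Algorithm 1 is of order $k^P/S$. This gives a worst-case answer to the question of how to choose $b$ and $\lambda$, raised in [11, Remark 4.1].

- For $b\le k$, the choice $\lambda\le\min\{\varepsilon,h^b\}$ gives $O(k^P/b)$ iterations and $O(k^P)$ basis functions. With recycling, $\lambda\le h^b$ gives the same order of iterations.
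- If $\Lambda^2\lesssim kH$, and in particular if $\lambda>0$ is fixed, no batch size improves the worst-case order for Algorithm 1.
- Batch sizes beyond $k$ bring no further gain in order, even for $\lambda=0$.

The experiments in [11, §4.5, §4.9] show an effective batch size that grows as $\lambda$ decreases and falls moderately under grid refinement. The quotient $\Lambda/H$ behaves in the same way. The grids used there are much coarser than those of Theorem 4.1, however, so the agreement is only qualitative.

The results concern the training error and count iterations. They do not include the cost of updating the estimator, or rounding errors, which restrict the useful range of $\lambda$. They are also worst-case statements about these two algorithms. Non-adaptive Chebyshev interpolation needs only $O(k^P)$ snapshots on $\mathcal H_\rho$ as well, and a problem whose widths decay faster than $\exp(-cn^{1/P})$ may need far fewer greedy iterations than our bounds allow. We have not determined the worst case on coarse grids, and we have not treated the POD variant of [11].
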